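# The Capacity of Queues with Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many systems recover from a failure by restarting the interrupted jobs. Jelenković and Skiani showed that processor sharing is then unstable at every load, and recommended disciplines such as first-come-first-serve (FCFS). We determine what the best policy can achieve. Consider the M/G/1 queue with arbitrary job sizes, and with availability periods of finite mean that are i.i.d. or modulated by an observed finite Markov chain. We give an exact variational formula for its capacity, the supremum of the arrival rates at which it can be stabilized. FCFS reaches the capacity under Poisson failures, but it can have zero throughput at every load and server speed in a system of positive capacity. Hiding the job sizes from the scheduler lowers the capacity by at most a factor $e$, and this constant is sharp over modulated channels. With a four times faster server, a policy that knows only the distributions is stable at every rate below the capacity of a scheduler that knows all sizes and all future failures. With an eight times faster server, a fixed rule that knows only a positive lower bound on the sizes has full throughput at these rates.

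## 1 Introduction

Restarting is the simplest way to recover from a failure. A corrupted packet is sent again, an interrupted computation is run again, and the earlier work is lost. In a queue without failures, all work-conserving disciplines have the same stability region. With restarts, the discipline decides how much work is exposed to each failure, and therefore whether the queue is stable.

We use the model of Fiorini, Sheahan and Lipsky [9]. The server is available for periods $A_1,A_2,\dots$, and a job of size $B$ must be served entirely within one of them. Even for a single job, this can turn light-tailed sizes into power law delays [1, 13].

Jelenković and Skiani [12] proved that, for i.i.d. periods of finite mean, the M/G/1 processor sharing (PS) queue is unstable at every arrival rate. If the sizes are bounded below, only finitely many jobs ever leave. They contrasted this with FCFS and advised serving one job at a time. Asmussen and Glynn [2] studied the stability of a last-in-first-out queue in which preemptions cause the restarts. These results concern given disciplines. They leave open how much traffic the system can carry at all, and what a scheduler must know in order to carry it.

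Our first contribution is the capacity itself. For i.i.d. periods with $\mathbb EA<\infty$ and any job size distribution, Theorem 1 shows that it equals
$$
\lambda^*=\frac1{\kappa\,\mathbb EA},\qquad 
\kappa=\sup_V\ \mathbb E\left[\inf_{a\ge0}\frac{V(a)-V(a+B)}{\bar G(a+B)}\right],
$$
where $\bar G(x)=\mathbb P(A\ge x)$ and $V$ ranges over the nonincreasing nonnegative functions with $V(0)=1$. Above $\lambda^*$, the queue grows linearly under every policy. Below $\lambda^*$, it is stabilized by a policy that serves one job at a time, according to a timetable that starts afresh at each failure. The theorem also covers Markov-modulated channels with observed states. For i.i.d. periods, under two moment conditions, the policy can be made fair as well: the mean delay of a large job is at most a constant times the time it would need alone (Theorem 2).

Next, we find the value of information. Not knowing the job sizes costs at most a factor $e$ in capacity, and no smaller constant holds for all modulated channels (Theorem 3). Not knowing the failure times can cost an arbitrarily large factor, but extra speed compensates for it. Speed $4$ removes both losses. At speed $1+\epsilon$, the worst-case loss is asymptotic to $\epsilon^{-1}\log(1/\epsilon)$ as $\epsilon\downarrow0$ (Theorem 4). These policies depend on the distributions. For sizes bounded below, Theorem 5 gives an explicit rule that does not, and that recovers the full throughput at speed $8$.

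From a design perspective, the advice to serve one job at a time is thus confirmed, but the order and timing of service matter. For a class of heavy-tailed availability laws, Theorem 6 gives an explicit test for positive capacity. When $A$ and $B$ have the same Pareto law with finite mean, the capacity is positive, while both PS and FCFS have zero throughput at every load and speed.

The closest work that optimizes over policies treats adversarial jamming [3, 7, 14]. There, packets have finitely many known sizes, and the objective is the total size transmitted. Böhm, Jeż, Sgall and Veselý [3] obtain competitive ratio $3$ at unit speed and ratio $1$ at speed $4$. Stability requires every size to be served at its own arrival rate, and we show that no constant ratio then holds at unit speed. Our speed-$4$ result assumes stochastic input, but allows sizes that are unknown and unbounded.

We borrow several ideas. Duality of the kind used here appears in stochastic bin packing [6, 17], and rounding by quantiles comes from [8]. Geometric guessing with a random phase, and its constant $e$, come from online bidding [5]; see [10] for its use in kill-and-restart scheduling. Geometric timetables against an unknown interruption go back to [18], and comparison with a faster server to [15]. The rule in Theorem 5 adapts the algorithms for divisible sizes in [3, 14].

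Section 2 defines the model and Section 3 derives the capacity. Section 4 treats unknown sizes and Section 5 unknown failure times. Section 6 compares FCFS with the optimum, Section 7 gives examples, and Section 8 concludes.

## 2 Definitions and Notation

Let $\{Z_n\}$ be a stationary irreducible Markov chain on a finite set, with stationary law $\pi$. Given this chain, the availability periods $A_n>0$ are independent, and $A_n\ge x$ with probability $\bar G_{Z_n}(x)$. We write $A$ for a generic period and $\bar G=\sum_z\pi_z\bar G_z$. **Throughout, $\mathbb EA<\infty$.** The state $Z_n$ is revealed when period $n$ begins. With a single state we obtain the *renewal channel* of [12]; modulated channels were considered in [11].

Each period ends with a failure, which erases the progress of all unfinished jobs, and the next period begins at once. The *age* is the time since the current period began. A job that finishes exactly at a failure counts as complete.

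Jobs arrive in a Poisson process of rate $\lambda>0$ and have i.i.d. sizes distributed as $B\in(0,\infty)$, independently of the channel. The queue is initially empty. We write $Q_t$ for its length at time $t$ and $T_k$ for the sojourn time of job $k$. The server has unit speed unless stated otherwise.

A *policy* may share the server in any way, and may idle, preempt or abort an attempt. It may use the distributions, the past, the sizes of the jobs present and independent randomization. It is *blind* if it learns about sizes only by observing completions. An *omniscient* schedule may use the sizes and the whole future.

**Definition 1.** The queue is *rate stable* if $Q_t/t\to0$ a.s. It is *stable* if, a.s., every job departs and
$$\lim_{x\to\infty}\limsup_{k\to\infty}\frac1k\,\#\{j\le k:T_j>x\}=0 .$$
The *capacity* $\lambda^*$ is the supremum of the rates at which some policy is rate stable, with $\sup\emptyset=0$. We define $\lambda^{\rm b}$ and $\lambda^{\rm o}$ in the same way for blind policies and omniscient schedules.

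Stability implies rate stability, because a job present at time $t$ either arrived in $[t-x,t]$ or has sojourn time above $x$.

**Definition 2.** A *price* is a family $V=(V_z)$ of nonincreasing functions $V_z:[0,\infty)\to[0,\infty)$ such that $\bar V=\sum_z\pi_zV_z$ satisfies $\|V\|:=\bar V(0)>0$. Let
$$
w_V(b)=\inf_{z,\ a\ge0:\ \bar G_z(a+b)>0}\frac{V_z(a)-V_z(a+b)}{\bar G_z(a+b)},\qquad
\kappa=\sup_V\frac{\mathbb E\,w_V(B)}{\|V\|},
$$
where $\inf\emptyset=\infty$.

One may think of $V_z(a)-V_z(a+b)$ as a rent for the ages $(a,a+b]$. A job that keeps trying in this interval pays it $1/\bar G_z(a+b)$ times on average. The choice $V_z(a)=\int_a^\infty\bar G_z$ gives $w_V(b)\ge b$, so $\kappa>0$.

With the convention $0\cdot\infty=0$, we have
$$
w_V(b)\,\bar G_z(a+b)\le V_z(a)-V_z(a+b). \tag{2.1}
$$
Averaging over $z$ gives the same inequality for $\bar G$ and $\bar V$. Applying (2.1) to two adjacent intervals shows that $w_V(b+b')\ge w_V(b)+w_V(b')$. Thus $w_V$ is superadditive, and hence nondecreasing. Summing the averaged inequality over $a=0,b,2b,\dots$ gives
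$$
w_V(b)\,\mathbb E\lfloor A/b\rfloor\le\|V\|. \tag{2.2}
$$
Finally, Fubini's theorem for the measure $-d\bar V$ gives
$$
\int_0^\infty\big(\bar V(t/\theta)-\bar V(t)\big)\frac{dt}t\le\|V\|\log\theta,\qquad\theta>1. \tag{2.3}
$$

## 3 Capacity of the M/G/1 Queue with Restarts

We first show that every price bounds the throughput of every policy. We then show that these bounds are the only obstacles to stability.

### 3.1 Instability above Capacity

**Proposition 1.** *If $\lambda\,\mathbb EA\;\mathbb Ew_V(B)>\|V\|$ for some price $V$, then $\liminf_{t\to\infty}Q_t/t>0$ a.s. under every policy.*

*Proof.* Choose $M$ so large that $w(b)=(w_V(b)\wedge M)\mathbf 1\{b\ge1/M\}$ also satisfies the strict inequality. Let $X_n$ be the sum of $w$ over the jobs completed in period $n$. Let $\mathcal F_n$ be generated by $Z_1,\dots,Z_n$, by $A_1,\dots,A_{n-1}$, and by all arrivals, sizes and randomization.

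Given $\mathcal F_n$, the behavior of the policy if period $n$ never ended is determined. Suppose it would complete jobs of sizes $b_1,b_2,\dots$ at ages $C_1\le C_2\le\cdots$. All of their service lies within this period, so $C_i\ge t_i:=b_1+\dots+b_i$, however the server is shared. Job $i$ is actually completed if and only if $A_n\ge C_i$. By (2.1), with $t_0=0$,
$$
\mathbb E[X_n\mid\mathcal F_n]\le\sum_iw(b_i)\bar G_{Z_n}(t_i)\le\sum_i\big(V_{Z_n}(t_{i-1})-V_{Z_n}(t_i)\big)\le V_{Z_n}(0).
$$

Since $X_n\le M^2A_n$, we have $X_n\le X_n\wedge K+(M^2A_n-K)^+$ for every $K$. Apply the strong law for bounded martingale differences to the first term, use the ergodic theorem, and let $K\to\infty$. This gives $\limsup n^{-1}\sum_{i\le n}X_i\le\|V\|$ a.s.

Thus $w$-value leaves the system at rate at most $\|V\|/\mathbb EA$, and enters at the larger rate $\lambda\mathbb Ew(B)$. Each job has value at most $M$, so $Q_t$ grows linearly. ∎

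### 3.2 Stability below Capacity

Fix finite slot lengths $0<x_1\le x_2\le\cdots$, and put $x_\infty=\lim x_i\in(0,\infty]$. A *timetable* is a sequence $\sigma\in(\mathbb N\cup\{\infty\})^{\mathbb N}$. Its slots are consecutive: slot $k$ has type $\sigma_k$ and ends at age $t_k(\sigma)=x_{\sigma_1}+\dots+x_{\sigma_k}$. Slots of type $\infty$ are left idle.

Suppose that a period in state $z$ draws its timetable from a law $P_z$. The mean number of uninterrupted slots of type $i$ per period is then
$$
y_i(P)=\sum_z\pi_z\int\sum_k\mathbf 1\{\sigma_k=i\}\,\bar G_z(t_k(\sigma))\,P_z(d\sigma).
$$

**Proposition 2.** *Let $d_i\ge0$ satisfy $\sum_id_iw_V(x_i)\le\|V\|$ for every price $V$. Then some $P=(P_z)$ has $y_i(P)\ge d_i$ for all $i\in\mathbb N$.*

*Proof.* Timetables form a compact metrizable space, on which each $t_k$ is continuous with values in $[0,\infty]$. Each $\bar G_z$ is upper semicontinuous on $[0,\infty]$. The $k$th term of the integrand is at most $\bar G_z(kx_1)$, which is summable because $\mathbb EA<\infty$. Hence $y_i$ is bounded, affine and upper semicontinuous on the weakly compact convex set of families $P$. By compactness, it suffices to meet the inequalities for $i$ in an arbitrary finite set $I$.

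The set of vectors in $\mathbb R^I$ dominated by $(y_i(P))_{i\in I}$ for some $P$ is closed, convex and closed downwards. If it omits $(d_i)_{i\in I}$, separation gives $c_i\ge0$, vanishing outside $I$, such that
$$
\sum_ic_id_i>\sup_P\sum_ic_iy_i(P). \tag{3.1}
$$
For $\epsilon>0$, define
$$V_z(a)=\epsilon+\sup_\sigma\sum_kc_{\sigma_k}\bar G_z(a+t_k(\sigma)).$$
This is a price, and $\|V\|-\epsilon$ equals the right side of (3.1). Placing a slot of type $i$ in front of a timetable shows that
$$V_z(a)\ge c_i\bar G_z(a+x_i)+V_z(a+x_i).$$
Therefore $w_V(x_i)\ge c_i$, and the hypothesis yields $\sum c_id_i\le\|V\|$. For small $\epsilon$, this contradicts (3.1). ∎

Next, we assign jobs to slots. A *routing* gives each job a finite, strictly increasing sequence of types, as a function of its size and a private random variable. The job must fit into a slot of the last type. Let $p_i$ be the probability that the route contains $i$. A routing is *blind* if it follows a sequence chosen independently of the size, and stops at the first type into which the job fits.

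**Proposition 3.** *Suppose that a routing satisfies, for some $\delta>0$ and every price $V$,*
$$(1+\delta)\,\lambda\,\mathbb EA\sum_ip_iw_V(x_i)\le\|V\|.$$
*Then there is a stable policy that serves one job at a time. It is blind if the routing is blind.*

*Proof.* By Proposition 2, choose $P$ with $y_i(P)\ge(1+\delta)\lambda p_i\mathbb EA$ for all $i$. Keep one FCFS list for each type. A new job joins the first list of its route at the next failure. Jobs that join a list together are ordered by arrival time.

In period $n$, draw a timetable from $P_{Z_n}$. Each slot of type $i$ serves the head of list $i$ from the beginning, and is idle if the list is empty. If the slot is uninterrupted, the job leaves the list. It joins the next list of its route, if there is one, at the next failure. A job that finishes during an interrupted slot remains on its list as a placeholder, which can only overstate its sojourn time. This policy is blind when the routing is.

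The length of list $i$ at the start of a period satisfies
$$
N_i(n+1)=\big(N_i(n)-Y_i(n)\big)^++I_i(n), \tag{3.2}
$$
where $Y_i(n)$ counts uninterrupted slots and $I_i(n)$ counts joining jobs. We use Loynes' theorem [16]: if $(I_i(n),Y_i(n))$ is stationary and ergodic with $\mathbb EI_i<\mathbb EY_i<\infty$, then (3.2) has a finite stationary solution, and every solution has $N_i(n)\le Y_i(n)$ infinitely often.

The periods, together with their states, timetables and marked arrivals, form a stationary ergodic sequence. Extend it to $n\in\mathbb Z$. Suppose inductively that the lists below $i$ have stationary versions, in which every job stays for a finite time, and with which the actual lists eventually coincide.

Every job whose route contains $i$ then enters list $i$ exactly once. The stationary input to this list therefore has mean $\lambda p_i\mathbb EA$. If $p_i=0$, the list stays empty. Otherwise Loynes' theorem applies. Once the inputs agree, the actual and stationary lists coincide from the first time the longer one is emptied. This completes the induction, and shows that every job departs.

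Fix $L$. By the ergodic theorem, the long-run fraction of jobs whose route lies in $\{1,\dots,L\}$ and whose sojourn time exceeds $x$ tends to zero as $x\to\infty$. The fraction whose route goes beyond $L$ tends to zero as $L\to\infty$. Hence the queue is stable. ∎

We can now prove our main theorem.

**Theorem 1.** *For every channel of Section 2 and every job size distribution,*
$$\lambda^*=\frac1{\kappa\,\mathbb EA}.$$
*If $\lambda<\lambda^*$, some policy that serves one job at a time is stable. If $\lambda>\lambda^*$, then $\liminf Q_t/t>0$ a.s. under every policy.*

*Proof.* Proposition 1 covers the case $\lambda\kappa\mathbb EA>1$. Suppose that $\lambda\kappa\mathbb EA<1$.

For $0<v<1$, let $\xi(v)=\inf\{x:\mathbb P(B>x)\le v\}\in(0,\infty)$. If $U$ is uniform on $(0,1)$, then $\xi(U)$ is distributed as $B$. For $\theta>1$, take $x_i=\xi(\theta^{-i})$. Since $w_V\circ\xi$ is nonincreasing,
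$$
(1-\theta^{-1})\sum_{i\ge1}\theta^{-i}w_V(x_i)\le\int_0^1w_V(\xi(v))\,dv\le\kappa\|V\|. \tag{3.3}
$$

Attach to each job a uniform variable $U$ with $B=\xi(U)$, randomizing at atoms. Give it the single type $i$ for which $\theta^{-i}\le U<\theta^{1-i}$. Then $B\le x_i$ and $p_i=(\theta-1)\theta^{-i}$. By (3.3),
$$\sum_ip_iw_V(x_i)\le\theta\kappa\|V\|. \tag{3.4}$$
Proposition 3 applies when $\theta$ is close enough to $1$. ∎

**Remark 1.** The upper bound allows arbitrary sharing and preemption, while the stable policy uses neither. Hence they never increase the capacity when sizes are known.

### 3.3 Extension to Fair Scheduling

Without failures, PS is attractive because the mean delay of a job is proportional to its size. On a renewal channel, a job of size $b$ served alone from age zero needs mean time $\mathbb E[A\wedge b]/\bar G(b)$. For sizes bounded below, the next theorem keeps the mean delay within a constant factor of this time, with no loss of capacity.

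**Theorem 2.** *Consider a renewal channel with $\mathbb EA^2<\infty$ and $\mathbb E[1/\bar G(B)]<\infty$. For every $\lambda<\lambda^*$, there are a stable policy and a constant $C$ such that, in steady state,*
$$\mathbb E[T\mid B]\le C/\bar G(B)\quad\text{a.s.}$$
*In particular, the mean delay is finite.*

*Proof.* Use the types from Theorem 1. Choose $\theta>1$ and $\delta>0$ with $(1-\delta)/(\theta\kappa)>\lambda\mathbb EA$. By (3.4) and Proposition 2, some $P$ has $y_i(P)\ge p_i/(\theta\kappa)$ for all $i$. Call a job *large* if its type exceeds $L$, where $L$ is chosen so that
$$\delta':=\lambda\,\mathbb EA\;\mathbb E[1/\bar G(B);\ \text{large}]<\delta .$$
Reserve each period independently with probability $\delta$. A reserved period serves only the newest large job present at its start. The other periods serve types $1,\dots,L$ as in Proposition 3.

For $i\le L$, the pairs $(I_i(n),Y_i(n))$ are i.i.d., have finite second moments, and satisfy $\mathbb EI_i<\mathbb EY_i$. By (3.2), the increment of $N_i^2$ is at most $I_i^2+Y_i^2-2N_i(Y_i-I_i)$. This drift bound shows that the stationary $N_i$ has finite mean.

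Tag an arriving job. Its arrival period is length biased, has mean $\mathbb EA^2/\mathbb EA$, and is independent of the list lengths at its start. If the job has type $i\le L$, it therefore joins a list of bounded mean length. Each later period removes the head of that list with a fixed positive probability. So the job stays for a bounded mean number of periods.

Suppose instead that the tagged job is large, of size $b$. Let $W$ be the sum of $1/\bar G(\text{size})$ over this job and the later large jobs present. At the first failure, $\mathbb EW\le1/\bar G(b)+C'$ for a constant $C'$. While the tagged job is present, each period removes $\delta$ from $W$ in conditional mean and adds $\delta'$. Since $W\ge0$, the mean number of further periods is at most $(1/\bar G(b)+C')/(\delta-\delta')$.

Wald's identity converts both bounds from periods to time. The sojourn times eventually agree with those of the stationary system, so the ergodic theorem gives stability. ∎

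## 4 Queue with Unknown Job Sizes

A blind policy cannot send a job directly to a slot of the right length. It can instead try longer and longer slots, aborting the attempt at the end of each one. We show that this costs only a universal constant, and we identify the constant.

**Theorem 3.**

*(i) For every channel of Section 2, every job size distribution and every $\lambda<\lambda^*/e$, some blind policy is stable. Hence $\lambda^*/e\le\lambda^{\rm b}\le\lambda^*$.*

*(ii) For every $\epsilon>0$, there are a modulated channel and a job size distribution with $\lambda^*>0$ and $\lambda^{\rm b}\le(1/e+\epsilon)\lambda^*$.*

*Proof.* (i) Take an integer $m\ge1$, and set $\theta=e^{1/m}$ and $x_i=\xi(\theta^{-i})$. Each job draws $J$ uniformly from $\{1,\dots,m\}$ and tries the types $J,J+m,J+2m,\dots$ until it fits. Since $\mathbb P(B>x_i)\le\theta^{-i}$, the route is a.s. finite.

We have $p_i=1/m$ for $i\le m$ and $p_i=\mathbb P(B>x_{i-m})/m$ for $i>m$. In both cases $p_i\le e\theta^{-i}/m$. By (3.3),
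$$\sum_ip_iw_V(x_i)\le\frac{e}{m(1-e^{-1/m})}\,\kappa\|V\|.$$
The fraction tends to $e$ as $m\to\infty$, so Proposition 3 applies for large $m$.

(ii) Fix $\theta>1$ and sizes $1\le b_1<\dots<b_K<2$. Put $u_k=\theta^{1-k}$ for $k\le K$ and $u_{K+1}=0$. Let the states be i.i.d., with
$$\mathbb P(Z_n=k)=\mathbb P(B=b_k)=u_k-u_{k+1},\qquad A_n=b_{Z_n}.$$
Since $w_V(b_k)\le V_k(0)$, we have $\kappa\le1$ and $\lambda^*\ge1/\mathbb EA$.

Consider any blind policy. Say that a job has *index* $j$ if $b_j$ is the smallest size consistent with its history. Given the observations, its size is distributed as $B$ conditioned on $B\ge b_j$. Give such a job the value
$$f_j=\frac{\gamma(K+1-j)}{u_j},\qquad\gamma=\frac{e\log\theta}\theta,$$
and put $f_{K+1}=0$. The inequality $e^x\ge ex$ gives $\gamma r\le\theta^{r-1}$ for all $r\ge1$.

Take a period in state $k$. Condition on the earlier observations, the arrival times and the randomization, and follow the policy on the assumption that no job completes. Because $b_k<2$, at most one job reaches progress $b_1$. If that job does complete, no other job can reach $b_1$ in this period either. So it is the only job that can leave or change its index.

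Let $j$ be its index, and let $b_l$ be the largest size that its progress would reach, so that $l\le k$. If $l<j$, nothing changes. Otherwise, its value decreases in mean by
$$
f_j-\frac{u_{l+1}}{u_j}f_{l+1}=\frac{\gamma(l+1-j)}{u_j}\le\frac{\theta^{l-j}}{u_j}=\frac1{u_l}\le\frac1{u_k}.
$$
These changes are bounded. By the martingale strong law, the long-run value removed per period is at most
$$\mathbb E[1/u_{Z_1}]=(K-1)(1-\theta^{-1})+1 .$$
Each arrival adds $f_1=\gamma K$. Rate stability therefore requires
$$\lambda\,\mathbb EA\le\frac{\theta-1+\theta/K}{e\log\theta}.$$
The right side tends to $1/e$ as $K\to\infty$ and then $\theta\downarrow1$. ∎

## 5 Unknown Failure Times and a Faster Server

We now compare policies at speed $s$ with omniscient schedules at unit speed. Running at speed $s$ is the same as replacing $B$ by $B/s$. We write $\lambda^*(s)$ for the resulting capacity. The only general fact needed about omniscient schedules is the following.

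**Proposition 4.** *For every superadditive $\Phi:(0,\infty)\to[0,\infty]$,*
$$\lambda^{\rm o}\,\mathbb EA\;\mathbb E\Phi(B)\le\mathbb E\Phi(A).$$

*Proof.* The jobs completed in period $n$ have total size at most $A_n$, so their $\Phi$-values sum to at most $\Phi(A_n)$. If a schedule is rate stable at rate $\lambda$, the ergodic theorem gives $\lambda\,\mathbb EA\,\mathbb E[\Phi(B)\wedge M]\le\mathbb E\Phi(A)$. Let $M\to\infty$ and take the supremum over $\lambda$. ∎

### 5.1 Known Distributions

For $s>1$, let
$$
R(s)=\min_{1<c<s}\frac{\log\big(s/(s-c)\big)}{\log c},\qquad r(s)=\frac{\log\big(s/(s-1)\big)}{\log s}.
$$

**Theorem 4.** *Let $s>1$.*

*(i) For every channel of Section 2, every job size distribution and every $\lambda<\lambda^{\rm o}/R(s)$, some blind policy is stable at speed $s$. In particular, speed $4$ suffices for every $\lambda<\lambda^{\rm o}$.*

*(ii) For every $\epsilon>0$, there are a renewal channel and a job size distribution with $\lambda^{\rm o}>0$ and $\lambda^*(s)\le(1+\epsilon)\lambda^{\rm o}/r(s)$.*

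*Proof.* (i) Choose $c\in(1,s)$ and an integer $m$ such that $s'=sc^{-1/m}>c$ and $\lambda R'<\lambda^{\rm o}$, where $R'=\log(s'/(s'-c))/\log c$. For $q>0$, let $q_i=qc^{i/m}$ and use the slot lengths $x_i=q_i/s=q_{i-1}/s'$.

Route each job through $J,J+m,\dots$ as in Theorem 3. Then $p_i=1/m$ for $i\le m$ and $p_i=\mathbb P(cB>q_i)/m$ for $i>m$.

Given a price $V$, define
$$
\Phi(b)=\frac1{\log c}\int_0^{cb}w_V(y/s')\frac{dy}y=\frac1{\log c}\int_0^cw_V(ub/s')\frac{du}u .
$$
The second expression shows that $\Phi$ is superadditive. By monotonicity,
$$\frac{w_V(x_i)}m\le\frac1{\log c}\int_{q_{i-1}}^{q_i}w_V(y/s')\frac{dy}y,$$
and therefore
$$\sum_ip_iw_V(x_i)\le w_V(qc/s)+\mathbb E\Phi(B). \tag{5.1}$$

Next, apply (2.1) to the interval of length $y/s'$ that ends at age $y/c$, and then use (2.3):
$$
\mathbb E\Phi(A)=\frac1{\log c}\int_0^\infty w_V\Big(\frac y{s'}\Big)\bar G\Big(\frac yc\Big)\frac{dy}y
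\le\frac1{\log c}\int_0^\infty\Big[\bar V\Big(\frac yc-\frac y{s'}\Big)-\bar V\Big(\frac yc\Big)\Big]\frac{dy}y\le R'\|V\|.
$$
Combining this with (5.1), (2.2) and Proposition 4, we obtain
$$
\lambda\,\mathbb EA\sum_ip_iw_V(x_i)\le\left(\frac{\lambda\,\mathbb EA}{\mathbb E\lfloor sA/(qc)\rfloor}+\frac{\lambda R'}{\lambda^{\rm o}}\right)\|V\|.
$$
The factor in parentheses is below $1$ for small $q$, so Proposition 3 applies. Taking $c=2$ shows that $R(4)\le1$.

(ii) Take $c>s$, an integer $K$ and a small $\eta>0$. Let $A$ and $B$ have the same law on $\{c,c^2,\dots,c^K\}$, with $\bar G(c^k)=\eta^{k-1}$. An omniscient schedule can give every period to a job of the same length, so $\lambda^{\rm o}\ge1/\mathbb EA$.

Put $\ell=\log(s/(s-1))$ and $a_0=(c/s)(1-1/s)$, and let
$$V(a)=\log^+\!\big(c^K/(a\vee a_0)\big).$$
Consider an interval of length $c^k/s$ that ends at age $\tau\le c^K$.

- If $\tau\le c^k$, then $\bar G(\tau)=\eta^{k-1}$, because $\tau\ge c^k/s>c^{k-1}$. Both the left endpoint and $a_0$ are at most $\tau(1-1/s)$. So $V$ falls by at least $\ell$ on the interval.
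- If $\tau>c^k$, then $\bar G(\tau)\le\eta^k$, and $V$ falls by at least $\ell\wedge c^{-K}$.

For sufficiently small $\eta$, it follows that $w_V(c^k/s)\ge\ell\eta^{1-k}$ for all $k$. Since $\mathbb P(B=c^k)\ge(1-\eta)\eta^{k-1}$,
$$\frac{\mathbb Ew_V(B/s)}{\|V\|}\ge\frac{K(1-\eta)\ell}{K\log c-\log a_0}.$$
Choosing $c$ close to $s$, then $K$ large, and then $\eta$ small makes this arbitrarily close to $r(s)$. Theorem 1 finishes the proof. ∎

**Remark 2.** Clearly $r\le R$. At $s=1+\epsilon$, the choice $c=1+\epsilon-\epsilon/\log(1/\epsilon)$ shows that
$$R(1+\epsilon)\sim r(1+\epsilon)\sim\epsilon^{-1}\log(1/\epsilon),\qquad\epsilon\downarrow0 .$$
This is therefore the exact asymptotic worst-case loss, for known and unknown sizes alike. Since $\lambda^*\le\lambda^*(s)$, the ratio $\lambda^{\rm o}/\lambda^*$ is unbounded. Also $r(s)>1$ for $s<2$, so no speed below $2$ always matches the omniscient capacity.

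### 5.2 Unknown Distributions

Assume that the sizes are bounded below, and choose units so that $B\ge1$. The following *dyadic policy* needs no other information.

There are lists $j=0,1,2,\dots$, and new jobs join list $0$. A clock shows $u=s\times\text{age}$. Whenever $u$ is a positive integer and no slot is in progress, choose the highest nonempty list $j$ such that $2^j$ divides $u$. If there is none, wait until $u+1$. Otherwise, serve the head of list $j$ from the beginning during the clock interval $(u,u+2^j]$.

If this slot is uninterrupted, the job *passes* level $j$: it leaves list $j$ and, if unfinished, joins list $j+1$. As before, a finished job remains as a placeholder until it passes its level.

**Theorem 5.** *Let $B\ge1$ a.s. The dyadic policy is rate stable at speed $s$ if*
$$\lambda\,\mathbb EA\;\mathbb E(4B-x)^+\le\mathbb E(sA/2-x)^+\quad\text{for all }x\ge0. \tag{5.2}$$
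*In particular, at speed $8$ it is rate stable for every $\lambda\le\lambda^{\rm o}$.*

*Proof.* The last statement follows from the first and Proposition 4, with $\Phi(b)=(4b-x)^+$.

A job needs level $j$ if and only if $B>2^{j-1}$. Let $\lambda_j=\lambda\mathbb P(B>2^{j-1})$. Summing a geometric series gives
$$\sum_{j\ge k}2^j\lambda_j\le\lambda\,\mathbb E(4B-2^k)^+<\infty. \tag{5.3}$$

Suppose that list $k$ is nonempty throughout a period of length $A$. No slot contains a power of two in its interior, so a slot starts at clock time $2^k$ if the period lasts that long. From then on, slots follow one another without gaps, start at multiples of $2^k$, and have level at least $k$. They are uninterrupted up to the largest power of two not exceeding $sA$. Hence the uninterrupted slots of level at least $k$ have total clock length at least
$$(sA/2-2^k)^+. \tag{5.4}$$

We now use a fluid limit argument of the standard kind [4]. Let $I_j(t)$ count the arrivals by time $t$ that need level $j$, and let $D_j(t)\le I_j(t)$ count those that have passed it. Fix a sample path on which the laws of large numbers hold for the periods, for the quantities (5.4), and for every $I_j$ and every sum $\sum_{j\ge k}2^jI_j$.

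The server has finite speed. Thus every sequence $\nu\to\infty$ has a subsequence along which $D_j(\nu\tau)/\nu\to d_j(\tau)\le\lambda_j\tau$, locally uniformly for each $j$. Since $D_j\le I_j$, (5.3) allows us to pass to the limit in the sums $\sum_{j\ge k}2^jD_j$ as well. The functions $d_j$ and
$$\Delta(\tau)=\sum_j2^j\big(\lambda_j\tau-d_j(\tau)\big)$$
are Lipschitz, with $\Delta\ge0$ and $\Delta(0)=0$.

Let $\tau$ be a point where all these functions are differentiable and $\Delta(\tau)>0$. Let $k$ be the lowest level with $d_k(\tau)<\lambda_k\tau$. The terms of $\Delta$ with $j<k$ attain their minimum at $\tau$, so their derivatives vanish.

The length of list $k$ is at least $(I_k-D_k)-(I_{k-1}-D_{k-1})$, where the second difference is omitted for $k=0$. Therefore, for some $h>0$ and all large $\nu$ in the subsequence, list $k$ is nonempty on $[\nu\tau,\nu(\tau+h)]$. Periods that cross the endpoints have length $o(\nu)$. By (5.4), (5.2) and (5.3),
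$$\frac d{d\tau}\sum_{j\ge k}2^jd_j(\tau)\ge\frac{\mathbb E(sA/2-2^k)^+}{\mathbb EA}\ge\sum_{j\ge k}2^j\lambda_j .$$
Thus $\Delta'\le0$ almost everywhere on $\{\Delta>0\}$, which forces $\Delta\equiv0$.

It follows that $D_j(t)/t\to\lambda_j$ for every $j$. Finally,
$$Q_t\le\sum_{j\le m}\big(I_j(t)-D_j(t)\big)+I_{m+1}(t).$$
Dividing by $t$, and letting $t\to\infty$ and then $m\to\infty$, gives $Q_t/t\to0$. ∎

## 6 FCFS and Heavy-Tailed Availability

In this section the channel is renewal, and $\bar G(x)>0$ for all $x$. We first give a condition under which FCFS has zero throughput, and then a test for positive capacity.

**Proposition 5.** *If $\mathbb E[1/\bar G(B)]=\infty$, then, for every $\lambda>0$, FCFS completes only $o(t)$ jobs by time $t$, a.s.*

*Proof.* Let $a_k$ be the age at which job $k$ is first started. Its size is independent of the service history up to that time. Fix $H>0$, and choose $b_H$ with $\bar G(b_H)\le\mathbb P(A>H)/2$.

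If $a_k\le H$ and the size is $b\ge b_H$, the first attempt fails with conditional probability at least $1/2$. In that case the job suffers a geometric number of failures, with mean $1/\bar G(b)$. Hence the failure counts of the successive jobs with $a_k\le H$ dominate an i.i.d. sequence of infinite mean. Each failure interrupts at most one job, so only $o(n)$ of these jobs finish in the first $n$ periods.

Now consider the jobs with $a_k>H$. At most $(1+A_n/\eta)\mathbf 1\{A_n>H\}$ of those first started in period $n$ have size at least $\eta$. Jobs smaller than $\eta$ arrive at rate $\lambda\mathbb P(B<\eta)$. The long-run number of completions per period is thus at most
$$\mathbb E[1+A/\eta;\,A>H]+\lambda\,\mathbb EA\;\mathbb P(B<\eta).$$
Let $H\to\infty$ and then $\eta\downarrow0$. ∎

The hypotheses of the next theorem hold for Pareto laws of index above $1$, lognormal laws, and Weibull laws of shape below $1$.

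**Theorem 6.** *Suppose that, on some interval $[b_0,\infty)$, the law of $A$ has a continuous hazard rate $h$ that decreases to zero. Suppose also that $bh(b)\ge1$ and $\int_b^\infty\bar G\le C\bar G(b)/h(b)$ on this interval, for a constant $C$. Then $\lambda^*>0$ if and only if*
$$
\Gamma:=\sup_{x>0}\ \mathbb E\left[\frac1{\bar G(B)};\ B\ge b_0,\ \frac1{h(B)}\le x\le2B\right]<\infty .
$$

*Proof.* For $b\ge b_0$, take $a=1/h(b)\le b$. Since $h$ is nonincreasing, $\bar G(a+b)\ge\bar G(b)/e$. Hence
$$w_V(b)\le e\,\frac{V(1/h(b))-V(2b)}{\bar G(b)}.$$
For $b<b_0$, we have $w_V(b)\le\|V\|/\bar G(b_0)$. Fubini's theorem for $-dV$ gives $\kappa\le e\Gamma+1/\bar G(b_0)$.

Conversely, fix $x\ge1/h(b_0)$; for smaller $x$ the event in the test is empty. Let $b_*$ be the largest solution of $h(b_*)=1/x$, and put
$$V(a)=\frac1{x\bar G(b_*)}\int_{a+b_*}^\infty\bar G .$$
Then $\|V\|\le C$. If $b_0\vee(x/2)\le b\le b_*$, monotonicity of $h$ gives, for every $a\ge0$,
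$$
V(a)-V(a+b)\ge\frac{\bar G(a+b_*+x/2)}{2\bar G(b_*)}\ge\frac{\bar G(a+b_*)}{2\sqrt e\,\bar G(b_*)}\ge\frac{\bar G(a+b)}{4\bar G(b)} .
$$
So $w_V(b)\ge1/(4\bar G(b))$ for these $b$, and $\Gamma\le4C\kappa$. Theorem 1 finishes the proof. ∎

**Remark 3.** FCFS needs the whole expectation $\mathbb E[1/\bar G(B)]$ to be finite. The best policy needs only a uniform bound over certain windows of sizes, because jobs of very different sizes can use different parts of the same period.

## 7 Examples

All channels in this section are renewal.

**Example 1.** *Poisson failures: FCFS has optimal throughput.* Let $\bar G(x)=e^{-\mu x}$. The price $V=\bar G$ gives $w_V(b)=e^{\mu b}-1$. Under FCFS, the service times including restarts are i.i.d. with mean $\mathbb E[e^{\mu B}-1]/\mu$; see [12]. FCFS therefore attains the bound of Proposition 1, and
$$\lambda^*=\frac{\mu}{\mathbb Ee^{\mu B}-1}.$$

If $B$ is exponential with rate $\alpha\mu$, where $\alpha>1$, then $\lambda^*=(\alpha-1)\mu$. For $\alpha\le2$, the service time has infinite second moment, so FCFS has infinite mean delay at every load. The policy of Theorem 2 has finite mean delay for every $\lambda<\lambda^*$.

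**Example 2.** *Pareto laws: both PS and FCFS fail.* Let $\mathbb P(A\ge x)=\mathbb P(B\ge x)=x^{-\alpha}$ for $x\ge1$, where $\alpha>1$. At every load and speed, PS has zero throughput by [12, Theorem 1], and so does FCFS by Proposition 5. Nevertheless,
$$
\lambda^*=\frac{\alpha-1}{\alpha^2g},\qquad g=\min_{\theta>1}\Big(\frac\theta{\theta-1}\Big)^\alpha\log\theta .
$$
For $\alpha=2$, this is about $0.102$.

Since $\mathbb EA=\alpha/(\alpha-1)$, we must show that $\kappa=\alpha g$. With the minimizing $\theta$ and $\tau=b\theta/(\theta-1)$, we have $w_V(b)\le\tau^\alpha(V(\tau/\theta)-V(\tau))$ for $b\ge1$. Integrating against the law of $B$ and using (2.3) gives $\kappa\le\alpha g$.

For the reverse inequality, take $L>1$ and let $V(\infty)=0$. Let $-V'(t)$ equal $0$ below $e^{-g}$, equal $1/t$ on $[e^{-g},L]$, and equal $L^{\alpha-1}t^{-\alpha}$ above $L$. For $b\ge1$, the ratio defining $w_V(b)$ is at least $gb^\alpha$ if $a<e^{-g}$ or $a+b\le L$. Otherwise it is at least $bL^{\alpha-1}$. Thus $w_V(b)\ge gb^\alpha$ for $1\le b\le Lg^{-1/(\alpha-1)}$. It follows that $\mathbb Ew_V(B)\ge\alpha g\log L-O(1)$, while $\|V\|=\log L+O(1)$. Letting $L\to\infty$ gives $\kappa\ge\alpha g$.

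Both expectations in (5.2) are of order $(1+x)^{1-\alpha}$ here. So the dyadic policy is rate stable for small $\lambda$ even at unit speed. Stability in this example does not mean finite mean delay, since even an isolated job has infinite mean service time.

## 8 Concluding Remarks

For the channels considered here, the stability region of a queue with restarts is determined, up to its endpoint, by prices on the age of the availability period. Serving one job at a time suffices throughout this region, provided that each job is started at a suitable age. Under Poisson failures the age is irrelevant, and FCFS is throughput optimal. Under heavy-tailed availability, FCFS can lose the entire capacity, while a policy that deliberately aborts attempts retains a fraction $1/e$ of it without seeing any job size.

Two constants remain open. The sharpness of $e$ is proved using channel states, and the best constant for renewal channels may be smaller. The least speed that always matches the omniscient capacity lies between $2$ and $4$.
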